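# One Product Instead of Two Cases: A Simpler Proof of the Information Decomposition of Excess Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Nikolaou (2026) bounds the excess risk of any learner, from both sides, by the entropy of its predictions over training samples and a modal-bias term. The substantive step is the classical inequality $H(q)\ge2(1-\max_kq_k)$. The proofs of this inequality that we know combine concavity of entropy with a case split, repeated grouping or a reduction to extremal distributions. We prove it in one line, for any number of classes, without any of these. The line uses two polynomial inequalities, $(1-a)(1-b)\ge1-a-b$ and $t(1-t)\le\frac14$, and monotonicity of powers. This gives a self-contained proof of the whole decomposition: both bounds with their original constants, and the identity for binary labels. The same line also yields the equality cases and a smaller, input-dependent constant in the upper bound.

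## 1 Introduction

Two learners can both fit a noisy sample exactly and still differ widely on new data (Mallinar et al., 2022). Nikolaou (2026) explains the difference through *expressed information*, the entropy $V(x)$ of the prediction at $x$ under retraining. His main theorem (Theorem 9 there, Theorem 1 below) ties excess risk to $V$ and to whether the most frequent prediction is correct. His account of benign overfitting and his model-selection rule both rest on it.

We consider two questions about this theorem.

- **(Q1)** *How little is needed to prove it?*
- **(Q2)** *Where does the constant $\frac12$ in its upper bound come from, and when can it be lowered?*

**Where the work lies.** Most of the proof is bookkeeping, and the lower bound needs only a one-line case of Fano's inequality. The upper bound needs

$$H(q)\ \ge\ 2(1-p),\qquad p=\max_kq_k, \tag{1}$$

for a probability vector $q$, with entropy in bits. This is usually called the Hellman–Raviv inequality. Two easy lower bounds on $H(q)$ are available: the binary entropy $h(p)$ and the min-entropy $-\log_2p$. The first is too weak for $p<\frac12$ and the second is too weak for $\frac12<p<1$. Nikolaou therefore treats the two ranges separately, one by concavity and the other by differentiating an auxiliary function.

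**The argument in one paragraph.** We share out the entropy contribution of the most likely class $m$ among the other classes. Since $p=1-\sum_{k\ne m}q_k\le\prod_{k\ne m}(1-q_k)$ and $p\ge q_k$,

$$2^{-H(q)}=p^{\,p}\prod_{k\ne m}q_k^{\,q_k}\ \le\ \prod_{k\ne m}\big(q_k(1-q_k)\big)^{q_k}\ \le\ 4^{-(1-p)} .$$

This is (1). Each factor $q_k$ has been paired with a factor $1-q_k$, and no such pair exceeds $\frac14$.

**A running example.** Table 1 shows two distributions on three classes. Each of the easy bounds misses the target on one of them. The bound given by the middle product above,

$$B(q)=\sum_{k\ne m}q_k\log_2\frac1{q_k(1-q_k)},$$

meets the target on both.

*Table 1: Lower bounds on $H(q)$, in bits. An asterisk marks a bound that is too weak for (1).*

| $q$ | Target $2(1-p)$ | $h(p)$ | $-\log_2p$ | $B(q)$ | $H(q)$ |
|---|---|---|---|---|---|
| $(0.6,0.3,0.1)$ | 0.800 | 0.971 | 0.737\* | 1.023 | 1.295 |
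| $(0.4,0.3,0.3)$ | 1.200 | 0.971\* | 1.322 | 1.351 | 1.571 |

**Contributions.**

1. **A simpler proof of the decomposition** (Section 3). The new part is the proof of (1). The other steps are standard, and we write them out so that no information-theoretic result has to be quoted.
2. **The constant and the equality cases** (Section 4). Both are read off from the last step of the same line.

**Roadmap.** Section 2 gives the definitions, Section 3 the theorem and its complete proof, and Section 4 the refinement. Section 5 compares the proof with earlier ones, and Section 6 states its limitations. Appendix A proves the refinement.

## 2 Setting, notation and a running example

**Data and Bayes classifier.** Let $(X,Y)$ take values in $\mathcal X\times[K]$, where $\mathcal X$ is any measurable space and $K\ge2$. Put $\eta_k(x)=\mathbb P(Y=k\mid X=x)$. A classifier $c$ has risk $R(c)=\mathbb P(c(X)\ne Y)$. The Bayes classifier $b^*(x)=\arg\max_k\eta_k(x)$ has risk $R^*$. The least and greatest costs of predicting another class at $x$ are

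$$\gamma(x)=\eta_{b^*(x)}(x)-\max_{k\ne b^*(x)}\eta_k(x),\qquad \Delta(x)=\eta_{b^*(x)}(x)-\min_k\eta_k(x).$$

**Learners.** A learner turns a sample $S$ and a seed $\xi$ into a model $W$ with classifier $h_W$. The pair $(S,\xi)$ is independent of the test pair $(X,Y)$, and $h_W(x)$ is jointly measurable in $(S,\xi,x)$. The *prediction distribution* and the *modal prediction* are

$$q(k\mid x)=\mathbb P_{S,\xi}\big(h_W(x)=k\big),\qquad m(x)=\arg\max_kq(k\mid x).$$

Ties in $b^*$ and $m$ may be broken by any measurable rule.

**Information measures.** Write $H(q)=-\sum_kq_k\log_2q_k$, with $0\log_20=0$, and $h(t)=H((t,1-t))$. The *expressed information* is $V(x)=H(q(\cdot\mid x))$. The theorem is stated with the inverse of

$$\phi_K(t)=h(t)+t\log_2(K-1),\qquad 0\le t\le1-1/K.$$

This continuous function has derivative $\log_2\frac{(K-1)(1-t)}{t}>0$ in the interior, so it has an increasing inverse $\phi_K^{-1}$ on $[0,\log_2K]$. We write $h^{-1}$ for $\phi_2^{-1}$.

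**Example 1 (Running example).** There are three classes and two equally likely inputs. The label is always $1$, so $\gamma=\Delta=1$. The learner's prediction distributions at the two inputs are the rows of Table 1. Its modal prediction is always correct, and its expected excess risk is $\frac12(0.4+0.6)=0.5$.

## 3 The decomposition and its proof

### 3.1 What the theorem says

**Theorem 1 (Information decomposition of excess risk; Nikolaou, 2026, Theorem 9).** *For every learner, with all functions on the right evaluated at $X$,*

$$\mathbb E\,R(h_W)-R^*\ \le\ \tfrac12\,\mathbb E[\Delta V]+\mathbb E\big[\Delta\,\mathbf 1\{m\ne b^*\}\big], \tag{2}$$

$$\mathbb E\,R(h_W)-R^*\ \ge\ \mathbb E\big[\gamma\,\phi_K^{-1}(V)\,\mathbf 1\{m=b^*\}\big]+\tfrac12\,\mathbb E\big[\gamma\,\mathbf 1\{m\ne b^*\}\big]. \tag{3}$$

*If $K=2$ and $\pi=h^{-1}(V)\in[0,\frac12]$, then*

$$\mathbb E\,R(h_W)-R^*=\mathbb E\Big[|2\eta_1-1|\,\big(\pi\,\mathbf 1\{m=b^*\}+(1-\pi)\,\mathbf 1\{m\ne b^*\}\big)\Big]. \tag{4}$$

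In plain terms, where the usual prediction is right, the learner pays only for straying from it, and $V$ controls how often that happens. Where the usual prediction is wrong, the learner pays on at least half of its runs.

### 3.2 Entropy and the probability of leaving the mode

The inequalities in the next lemma are classical. What we contribute is the proof of part (a).

**Lemma 2 (Mass off the mode).** *Let $q$ be a probability vector on $[K]$ with largest entry $p=q_m$, and let $e=1-p$. Then*

$$\text{(a)}\ \ e\le\tfrac12H(q),\qquad\qquad\text{(b)}\ \ e\ge\phi_K^{-1}\big(H(q)\big).$$

*Proof.* All sums and products run over the $k\ne m$ with $q_k>0$, so $\sum q_k=e$. Empty sums are $0$ and empty products are $1$.

(a) Repeated use of $(1-a)(1-b)\ge1-a-b$, for $a,b\in[0,1]$, gives $\prod(1-q_k)\ge1-e=p$. Hence

$$2^{-H(q)}=p^{\,p}\prod q_k^{\,q_k}\ \le\ \prod(1-q_k)^{p}\,q_k^{\,q_k}\ \le\ \prod\big(q_k(1-q_k)\big)^{q_k}\ \le\ 4^{-e}. \tag{5}$$

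The second inequality holds because $p\ge q_k$ and $0<1-q_k<1$. The third holds because $t(1-t)=\frac14-(t-\frac12)^2$.

(b) Put $u=e/(K-1)$, so that $\phi_K(e)=-p\log_2p-e\log_2u$. By $\ln t\le t-1$,

$$\big(H(q)-\phi_K(e)\big)\ln2=\sum q_k\ln\frac u{q_k}\ \le\ \sum(u-q_k)\ \le\ (K-1)u-e=0 .$$

Since $p\ge1/K$, we have $e\le1-1/K$ and may apply $\phi_K^{-1}$ to $H(q)\le\phi_K(e)$. ∎

### 3.3 From one input to excess risk

The remaining step is the usual reduction, which we take from Nikolaou's proof.

*Proof of Theorem 1.* Given $X=x$, the prediction and the label are independent, with laws $q=q(\cdot\mid x)$ and $\eta=\eta(x)$. The learner is therefore correct with probability $\sum_kq_k\eta_k$, against $\eta_{b^*}$ for the Bayes classifier. So $\mathbb E\,R(h_W)-R^*=\mathbb E\,r(X)$, where

$$r=\sum_{k\ne b^*}q_k(\eta_{b^*}-\eta_k),\qquad \gamma\,(1-q_{b^*})\ \le\ r\ \le\ \Delta\,(1-q_{b^*}). \tag{6}$$

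Where $m=b^*$, Lemma 2 gives $\phi_K^{-1}(V)\le1-q_{b^*}\le\frac12V$. Where $m\ne b^*$, we have $2q_{b^*}\le q_{b^*}+q_m\le1$, so $\frac12\le1-q_{b^*}\le1$. Substituting in (6) and averaging gives (3) and, since $\Delta V\ge0$, also (2).

For $K=2$ we have $\gamma=\Delta=|2\eta_1-1|$, so both inequalities in (6) are equalities. Also $V=h(1-q_m)$ with $1-q_m\le\frac12$, so $1-q_m=\pi$. Thus $1-q_{b^*}$ is $\pi$ where $m=b^*$ and $1-\pi$ elsewhere, which gives (4). ∎

## 4 Where the constant comes from

Section 3 answered (Q1), and the last step of (5) answers (Q2). Each unit of probability on a non-modal class $k$ accounts for at least $\log_2\frac1{q_k(1-q_k)}$ bits of entropy. This rate is smallest, at two bits, when $q_k=\frac12$. The constant $\frac12$ is its reciprocal, and it improves whenever the runner-up class has probability below $\frac12$.

Let $\kappa(s)=1\big/\log_2\frac1{s(1-s)}$ for $0<s\le\frac12$, and $\kappa(0)=0$. Then $\kappa(s)\le\frac12$, with equality only at $s=\frac12$.

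**Proposition 3 (Equality cases and a local constant).**

*(a) Equality holds in (1) if and only if $q$ is a point mass or is uniform on two classes.*

*(b) Let $s(x)=\max_{k\ne m(x)}q(k\mid x)$. For every learner,*

$$\mathbb E\,R(h_W)-R^*\ \le\ \mathbb E\big[\kappa(s)\,\Delta V\,\mathbf 1\{m=b^*\}\big]+\mathbb E\big[\Delta\,\mathbf 1\{m\ne b^*\}\big].$$

The proof is in Appendix A. In plain terms, the full factor $\frac12$ is needed only at inputs where retraining amounts to tossing a fair coin between two classes.

**Example 2 (Running example, continued).** In Example 1, $\mathbb EV\approx1.433$ bits, so (2) bounds the excess risk by about $0.717$. Both inputs have $s=0.3$, and Proposition 3 lowers the bound to about $0.637$. The true value is $0.5$.

## 5 Connections to existing work

**The decomposition.** Theorem 1 is due to Nikolaou (2026), and Lemma 2 has the same statement as his Lemma S4. The identity in (6) underlies the 0-1 bias–variance decompositions of Kohavi and Wolpert (1996), Domingos (2000) and James (2003). Part (b) of Lemma 2 is Fano's inequality without side information (Fano, 1961), proved here by the standard argument for Gibbs' inequality. The bound $\prod(1-q_k)\ge1-\sum q_k$ is the Weierstrass product inequality.

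**Other proofs of the entropy bound.** Inequality (1) goes back to Baladová (1966), Chu and Chueh (1966) and Hellman and Raviv (1970); see Sason and Verdú (2018, Section I-A) for the history. Any proof of it yields a proof of Theorem 1, with the other steps unchanged. The fair comparison is therefore among all proofs of (1). We know four other routes and give each in the shortest form we know.

1. *Two ranges* (Nikolaou, 2026). For $p\ge\frac12$, the grouping identity gives $H(q)\ge h(p)$, and concavity puts $h(p)$ above the chord $2(1-p)$. For $p<\frac12$, one uses $H(q)\ge-\log_2p$ and differentiates $-\log_2p-2(1-p)$ to find its sign.

2. *Repeated merging.* By the grouping identity, merging two masses $a\ge b$ lowers the entropy by $(a+b)\,h\big(\frac b{a+b}\big)$. Concavity of $h$ shows that this is at least $2b$. An induction then merges all classes into the mode. This reduction to two classes is classical; we associate it with Hellman and Raviv (1970) and Lin (1991).

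3. *Extremal distributions.* After sorting, $q$ is a mixture of the uniform distributions on its $j$ most likely classes. Concavity of $H$ reduces (1) to $\log_2j\ge2(1-1/j)$, which is checked for $j=1,2,3$ and $j\ge4$. Extremal arguments of this kind also give the sharp bounds of Kovalevsky (1968), Tebbe and Dwyer (1968) and Feder and Merhav (1994). Sason and Verdú (2018, Theorem 2 and Remark 5) argue through Schur concavity.

4. *The index of coincidence.* Since $\sum_kq_k^2\le p$, (1) follows from $H(q)\ge2(1-\sum_kq_k^2)$ (Harremoës and Topsøe, 2001). This moves the work into a stronger inequality.

*Table 2: What each proof of (1) uses.*

| Route | Facts about entropy beyond its definition | Other steps |
|---|---|---|
| Two ranges | grouping, concavity of $h$, min-entropy bound | case split, derivative test |
| Repeated merging | grouping, concavity of $h$ | induction on the classes |
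| Extremal distributions | concavity or Schur concavity of $H$ | sorting, finding and checking the extremal cases |
| Index of coincidence | a stronger entropy inequality | $\sum_kq_k^2\le p$ |
| Line (5) | none | two polynomial inequalities, monotonicity of powers |

The closest competitor is repeated merging. It first proves the binary case by analysis and then lifts it with an entropy identity. Line (5) needs neither stage. Its only iteration is that of $(1-a)(1-b)\ge1-a-b$, and it does not use even the concavity of the logarithm.

**Bounds that use the runner-up.** Prasad (2014, Section V) gives the minimum entropy for fixed values of the two largest probabilities, as a piecewise formula. The pointwise bound behind Proposition 3(b) cannot improve on that minimum. Its interest is that it is a single expression and follows directly from (5).

## 6 Discussion and conclusion

**Summary.** The decomposition follows from three short displays: a product for the upper bound, a sum for the lower bound, and the formula for excess risk at one input. No hypothesis has been added and no constant weakened.

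**Limitations.**

- *Scope.* The simplification is in the proof of (1). The Fano step and the reduction (6) were already short, and we claim nothing new for them.
- *Sharper curves.* Line (5) gives the linear bound that Theorem 1 requires. It does not give the later segments of Kovalevsky's piecewise linear bound, which are stronger for $p<\frac12$.
- *Priority.* We have not seen (5) in the literature, but so short an argument may have been noticed before, particularly for two classes. We did not have the full texts of the early papers on (1), and our account of them rests on later sources and on recollection. None of our proofs depends on that account.

**Conclusion.** The upper bound on excess risk by expressed information is an algebraic fact. Once the mode's contribution is shared among the other classes, it reduces to $t(1-t)\le\frac14$.

## Appendix A: Proofs for Section 4

*Proof of Proposition 3.* We keep the notation of Lemma 2.

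(a) If $H(q)=2e$, then every step of (5) is an equality. In the last step each factor is positive and at most $4^{-q_k}$, so every positive $q_k$ with $k\ne m$ equals $\frac12$. If there is no such $k$, then $q$ is a point mass. Otherwise $p\ge q_k=\frac12$, and $q$ is uniform on $\{m,k\}$. Conversely, these two distributions have $(H,e)=(0,0)$ and $(H,e)=(1,\frac12)$.

(b) Fix $x$. From $s\le p$ and $s+p\le1$ we get $s\le\frac12$. For $k\ne m$,

$$s(1-s)-q_k(1-q_k)=(s-q_k)(1-s-q_k)\ \ge\ 0 .$$

If $s>0$, we may therefore replace $\frac14$ by $s(1-s)$ in the last step of (5). This gives $2^{-V}\le(s(1-s))^e$, that is, $e\le\kappa(s)V$. If $s=0$, then $e=0$ and the same inequality holds. In the upper bound of (6), use $1-q_{b^*}=e\le\kappa(s)V$ where $m=b^*$ and $1-q_{b^*}\le1$ elsewhere, and average over $X$. ∎
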